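# Three Groups Are Harder than Two: Minimax Regret for Equality of Impact under Noisy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Equality of Impact (EoI) asks that a divisible resource be split so that its effects on different groups differ by at most a tolerance $G$. Regret guarantees for learning such allocations have been limited to two groups with exact feedback, and have covered fairness but not welfare. We determine the minimax rate of fairness and welfare regret under noisy feedback. With two groups it is $\tilde\Theta(\sqrt T)$. With $n\ge3$ groups and a sufficiently long horizon it is $\tilde\Theta((nG)^{1/5}T^{3/5})$, with matching bounds in all three parameters. The exponent changes because a third group makes the fair set nonconvex, which allows the best allocation to hide among many nearly equivalent ones. Our algorithm needs no smoothness, strict monotonicity or Slater condition.

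## 1 Introduction

A planner who divides water or aid among communities is often judged by what the resource achieves in each of them. Metevier et al. [2025] formalize this as Equality of Impact, extending the allocative equality of opportunity of Elzayn et al. [2019]. Each group has an unknown reward function and an unknown impact function, both with diminishing returns. The planner must learn to maximize welfare while keeping the impacts within $G$ of one another.

For two groups and exact observations, Metevier et al. prove constant fairness regret. They also propose a method for noisy observations, without a regret bound. They leave noise, welfare regret and more than two groups as open directions, and suggest that the fair set stays convex when groups are added. If it did, one would expect the $\sqrt T$ rate of convex bandits.

We resolve the three directions together, and the answer is different. Keeping every group above a floor is a convex requirement, but keeping every group below a ceiling is not. With two groups, the budget constraint conceals this. With three, welfare can be flat along a curve of fair allocations, and an almost undetectable change in one impact function can create a unique best region anywhere on that curve.

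**Contributions.** First, we show that the fair set is approximately a union of $\tilde O(n+\sqrt{nG/\Delta})$ convex sets at accuracy $\Delta$ (Section 3). Second, we give an algorithm whose fairness and welfare regrets are both $\tilde O((nG)^{1/5}T^{3/5}+n^{3/2}\sqrt T)$, and both $\tilde O(\sqrt T)$ for two groups (Section 4 and Theorem 1). Third, we prove that the term $(nG)^{1/5}T^{3/5}$ is unavoidable for every $n\ge3$, even if the rewards are known (Theorem 2). All proofs are in the appendices.

## 2 Problem formulation

There are $n\ge2$ groups and $T\ge2$ rounds. The budget is normalized to one, so in round $t$ the agent chooses $a^t$ from $\mathcal A=\{a\in\mathbb R^n_{\ge0}:\sum_i a_i\le1\}$.

**Definition 1 (Marginal Returns Class).** For $L\ge1$, let $\mathcal M_L$ be the set of nondecreasing, concave, $L$-Lipschitz functions from $[0,1]$ to $[0,1]$.

**Assumption 1.** Each group $i$ has a reward function $r_i\in\mathcal M_L$ and an impact function $h_i\in\mathcal M_L$ with $h_i(0)=0$. After playing $a^t$, the agent observes every $r_i(a_i^t)$ and $h_i(a_i^t)$ with independent standard normal noise added.

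The agent knows $n$, $G$, $L$ and $T$. The notation $\tilde O$ hides powers of $\log(nLT)$, so our bounds depend on $L$ only through its logarithm.

### 2.1 Allocative fairness

**Definition 2 (Equality of Impact).** For $G\in[0,1]$, the violation of an allocation $a$ is
$$g(a)=\Big(\max_i h_i(a_i)-\min_i h_i(a_i)-G\Big)_+ .$$
The allocation is *fair* if $g(a)=0$.

**Example: a nonconvex fair set.** Let $G=0.2$, $h_1(x)=\min(x,0.2)$, $h_2(x)=x$ and $h_3(x)=\min(x,0.3)$. The allocations $(0.8,0,0.2)$ and $(0.3,0.1,0.6)$ are fair and spend the whole budget. Their midpoint has impacts $(0.2,0.05,0.3)$ and is unfair.

### 2.2 Optimization objective

Welfare is measured per group, $u(a)=\frac1n\sum_i r_i(a_i)$, and $u^\star$ is the largest welfare of a fair allocation. The two regrets are
$$R_{\rm fair}=\sum_{t=1}^T g(a^t),\qquad R_{\rm wel}=\sum_{t=1}^T\big(u^\star-u(a^t)\big).$$
Violations in different rounds cannot cancel. Welfare regret has the signed form customary in constrained online learning. The minimax regret is
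$$\mathfrak R=\inf_{\text{agent}}\ \sup_{(r_i,h_i)_i}\ \max\{\mathbf E R_{\rm fair},\mathbf E R_{\rm wel}\}.$$

## 3 Characterizing optimal allocations

Let $\mathcal Q$ be the set of allocations that spend the whole budget, and let $F_\Delta=\{a\in\mathcal Q:g(a)\le\Delta\}$. The first assertion below extends Theorem 2 of Metevier et al. [2025] to $n$ groups.

**Lemma 1.** *The set $F_0$ contains an allocation of welfare $u^\star$. All impacts of all allocations in $F_\Delta$ lie in one interval of length $3G+2\Delta$.*

Call a closed interval $Y\subset[0,h(1))$ *$\kappa$-regular* for $h$ if the slopes of all chords of $h$ over $h^{-1}(Y)$ are within a factor $1+\kappa$ of one another. On $h^{-1}(Y)$, the function $h$ is then an affine function plus a term with values in $[0,\kappa|Y|]$. Hence every convex combination of points $x_j\in h^{-1}(Y)$ satisfies
$$\Big|h\Big(\sum_j p_jx_j\Big)-\sum_jp_jh(x_j)\Big|\le\kappa|Y|.\tag{1}$$

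**Lemma 2.** *For $1/T\le\Delta\le2$, the set $F_\Delta$ is covered by $K(\Delta)$ compact convex subsets of $F_{2\Delta}$. Here $K(\Delta)=1$ if $n=2$, and $K(\Delta)=\tilde O(n+\sqrt{nG/\Delta})$ in general.*

This explains the rate. Learning to accuracy $\epsilon$ costs about $1/\epsilon$ regret per convex piece, and balancing $\sqrt{nG/\epsilon}/\epsilon$ against $T\epsilon$ gives $(nG)^{1/5}T^{3/5}$. The difficulty is that the pieces are unknown, and that the agent cannot afford to examine each group separately in each piece.

## 4 Strategies for noisy settings

The agent plays only in $\mathcal Q_N=\mathcal Q\cap\{0,1/N,\dots,1\}^n$, where $N=\lceil100LT\rceil$. Any point of $\mathcal Q$ can be rounded into $\mathcal Q_N$ by moving each coordinate at most $1/N$. This changes any function in $\mathcal M_L$ by at most $1/(100T)$.

### 4.1 Confidence bounds for the marginal returns class

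Put $\beta=\sqrt{2\ln(4n(N+1)^2T^2)}$. Let $f$ be one of the $2n$ unknown functions. Call $\varphi\in\mathcal M_L$ *consistent* for $f$ if the following holds for every interval $J$ of grid points and every $m$ for which $f$ has been observed $m$ times in $J$: the first $m$ such observations differ from the corresponding values of $\varphi$ by an average of absolute value at most $\beta/\sqrt m$.

By the Gaussian martingale tail bound and a union bound, with probability at least $1-1/T$ all true functions remain consistent throughout. **We work on this event in the upper bound.** If no consistent function exists, the agent plays arbitrarily.

Let $\underline f$ and $\overline f$ be the pointwise infimum and supremum of the consistent functions. They are nondecreasing and $L$-Lipschitz, and they only tighten over time. At a point observed $m$ times they differ by at most $2\beta/\sqrt m$. Write
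$$\omega_i=\overline h_i-\underline h_i,\qquad U(a)=\frac1n\sum_i\overline r_i(a_i),\qquad w_t=U(a^t)-u(a^t),$$
where $w_t$ is evaluated just before round $t$.

A *window* is a closed interval $Y$ of impact values. For a fixed group $i$, it is *$e$-anchored* if it contains $h_i(p)$ for some $p$ with $\omega_i(p)\le e$. It is *$e$-resolved* if it is $(e/|Y|)$-regular for $h_i$ and $\omega_i\le8e$ on $h_i^{-1}(Y)$. One accurate observation per window resolves most windows.

**Lemma 3.** *Fix a group and a time. Consider a family of $e$-anchored windows of length $s\ge2e$, with no point in more than four of them. All but $O((s/e)\log(2+L/s))$ of them are $e$-resolved.*

The next lemma bounds the excess optimism of $U$ on a convex set, for any sequence of plays and with no polynomial dependence on $n$.

**Lemma 4.** *Let $P\subset\mathcal Q$ be compact and convex, $\gamma>0$ and $0<\eta\le1$. Then*
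$$\sum_{t:\,a^t\in P}\Big(w_t-\gamma-\eta\big(\max_Pu-u(a^t)\big)\Big)_+=\tilde O\big(1/(\eta\gamma)\big).$$

### 4.2 Estimating the optimal welfare

The main subroutine, $\textsf{Search}(\rho)$, trades one unit of violation against $\rho\ge1$ units of welfare. It has two further parameters, both powers of two, with $T^{-1/2}\le\epsilon\le\Delta_0\le1/256$. It runs phases $\Delta=1,\frac12,\dots,\epsilon$.

The subroutine keeps a threshold $v$, initially $-\rho$, and an incumbent $(b,\delta)$, initially any $b\in\mathcal Q_N$ with $\delta=1$. Phase $\Delta$ starts with a set $S_\Delta\subset\mathcal Q_N\cap F_{2\Delta}$, where $S_1=\mathcal Q_N$. During this phase we put $e=\Delta/128$, and we call $a$ *active* while $U(a)\ge v-\rho\Delta$.

**Probes.** A probe of *grade* $\Gamma\ge\Delta$ is applied to an active $a\in S_\Gamma$. The grade is $\Delta$ unless stated otherwise. Let $U^0$ be the current value of $U(a)$, and put $\gamma=\rho\Gamma/\log_2(2T)$. The probe plays $a$ up to $\lceil(2\beta/e)^2\rceil$ times. It is *abandoned* after the $\tau$th play if
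$$U(a)<U^0-\gamma\log_2(2\tau).$$
A completed probe therefore guarantees
$$\omega_i(a_i)\le e\ \text{ for all }i,\qquad u(a)\ge U^0-2\rho\Gamma.\tag{2}$$
Whenever a probe is abandoned, the agent repeats its selection with the updated bounds. It continues until a probe completes or nothing eligible is active.

**Update step.** Each phase begins by probing the active member of $S_\Delta$ with the largest $U$. If a probe of $a$ completes and $U^0-3\rho\Delta>v$, set $v=U^0-3\rho\Delta$ and $(b,\delta)=(a,\Delta)$.

### 4.3 Estimating the fair set

If $\Delta>\epsilon$, the phase continues with a refinement step that produces $S_{\Delta/2}$. During this step $v$ is fixed, so the active set only shrinks.

**Two groups.** Order $S_\Delta$ by $a_1$, and repeatedly probe a median of its active undecided members. If then $\overline h_1(a_1)-\underline h_2(a_2)\le G+\Delta/2$, accept that member and all earlier ones. Otherwise reject it and all later ones. Do the same with the groups exchanged. The members accepted in both passes form $S_{\Delta/2}$.

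For $n\ge3$, call $a$ *$\Delta$-certified at level* $\lambda\in[0,1]$ if
$$\underline h_i(a_i)\ge\lambda-\Delta\quad\text{and}\quad\overline h_i(a_i)\le\lambda+G+\Delta\qquad\text{for all }i.$$
We let $S_\Delta$ consist of the members of $\mathcal Q_N$ that are $\Delta$-certified at some level when phase $\Delta$ starts. Refinement now only has to collect observations.

**Coarse phases ($\Delta\ge\Delta_0$).** Run $\textsf{Survey}(i,S_\Delta)$ for each group $i$. The procedure $\textsf{Survey}(i,S)$ works in generations of disjoint blocks of consecutive grid points, starting from the whole grid.

1. For each block, consider the active $a\in S$ with $a_i$ in the block. Probe one with the smallest $a_i$, and then one with the largest. Call these shares $p\le p'$. Discard the block if no such allocation is active.
2. At the end of the generation, discard each block with $\omega_i\le\Delta/8$ on $[p,p']$. Halve the other blocks to form the next generation.

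**Fine phases ($\Delta<\Delta_0$).** Here the same probes serve all groups. Let $X_i$ be the set of grid points with $\omega_i\le\Delta_0$ at the end of phase $\Delta_0$. A level is *alive* if some currently active allocation was $\Delta$-certified at that level when the phase started.

The agent processes generations of closed dyadic *cells* of levels, starting from $[0,1]$. In each cell $I$ it probes an allocation $z^0$ witnessing the lowest alive level $\lambda^0\in I$, and then an allocation $z^1$ witnessing the highest alive level $\lambda^1\in I$. It discards a cell with no alive level. Let $z(\lambda)$ interpolate affinely between $z^0$ and $z^1$ on $[\lambda^0,\lambda^1]$, with $z=z^0$ if the levels coincide.

At the end of the generation, a cell *passes* if for all $i$, all $\lambda\in[\lambda^0,\lambda^1]$ and all $x\in X_i$, the point $y=(15x+z_i(\lambda))/16$ satisfies
$$\underline h_i(x)\le\lambda+G+\Delta/8\ \Longrightarrow\ \overline h_i(y)\le\lambda+G+\Delta/3,\tag{3}$$
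$$\overline h_i(x)\ge\lambda-\Delta/8\ \Longrightarrow\ \underline h_i(y)\ge\lambda-\Delta/3.\tag{4}$$
In words, a plausibly fair share becomes certified after a short step toward the probes. If a group was probed near the edge of the fair band, the probe supplied the needed accuracy. If it was probed far from the edge, the step creates slack.

Passing cells are finished. Failing cells longer than $W=256\Delta_0$ are halved. A failing cell $I$ of length $W$ is *cleaned up*: for each $i$ and each $I'\in\{I,I+G\}$, run $\textsf{Survey}(i,S)$ with probes of grade $\Delta_0$, where
$$S=\{a\in S_{\Delta_0}:a_i\in X_i,\ \operatorname{dist}(\overline h_i(a_i),I')\le2\Delta_0\}$$
is fixed when that survey starts.

### 4.4 Algorithm

An arbitrarily small violation may buy a large gain in welfare, so no single value of $\rho$ suits every instance. The agent doubles $\rho$, and pays for each stage with a welfare surplus from the previous one. The number $B\ge T\epsilon$ is specified in Appendix C.

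> **Algorithm 1.** For $\rho=1,2,4,\dots$, until round $T$:
> 1. Run $\textsf{Search}(\rho)$ and let $(b,\delta)$ be its final incumbent.
> 2. If $\delta\le10\epsilon$, play $b$ in all remaining rounds.
> 3. Otherwise play $b$ for $\lceil26B/\delta\rceil$ rounds and begin the next stage.

## 5 Regret analysis

**Theorem 1.** *Under Assumption 1, Algorithm 1 can be tuned so that, with probability at least $1-1/T$, both $R_{\rm fair}$ and $R_{\rm wel}$ are at most*

- *$\tilde O(\sqrt T)$ if $n=2$;*
- *$\tilde O\big(\min\{(nG)^{1/5}T^{3/5}+n^{3/2}\sqrt T,\ \ n^{2/5}G^{1/5}T^{3/5}+\sqrt{nT}\}\big)$ if $n\ge3$.*

*The same bounds hold for $\mathfrak R$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that $\mathfrak R\ge c\sqrt T/n$ always. If $n\ge3$, $0<G\le1/2$, $L\ge2n$ and $T\ge n^3/G^2$, then*
$$\mathfrak R\ge c\,(nG)^{1/5}T^{3/5},$$
*even for agents that know the reward functions.*

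The condition $L\ge2n$ reflects our normalization of the total budget to one, under which a typical share is $1/n$.

**Corollary 1.** *Let $G\le1/2$ and $L\ge2n$.*

1. *For $n=2$, $\mathfrak R=\tilde\Theta(\sqrt T)$.*
2. *For each fixed $n\ge3$, $\mathfrak R=\tilde\Theta(\sqrt T+G^{1/5}T^{3/5})$, uniformly in $G$.*
3. *For $n\ge3$, $G>0$ and $T\ge n^{13}/G^2$, $\mathfrak R=\tilde\Theta((nG)^{1/5}T^{3/5})$, uniformly in $n$ and $G$.*

Item 2 uses that $G^{1/5}T^{3/5}\le n^{3/10}\sqrt T$ whenever $T<n^3/G^2$. It shows that strict equality ($G=0$) is easier to learn than approximate equality. Taking $G=1/2$ and $n$ of order $T^{1/3}$ in Theorem 2 also shows that no exponent below $2/3$ can hold uniformly in the number of groups.

## 6 Additional related work

The closest work is Metevier et al. [2025], whose model and secant bounds we build on. Fontaine et al. [2020] study concave resource allocation with gradient feedback, and Bachoc et al. [2025] study budget allocation with known success curves. Neither has an unknown fairness constraint. Chzhen et al. [2023] equalize average spending across groups, which gives linear constraints on the policy. We know of no earlier regret bound for EoI with noisy feedback.

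Several ingredients have precedents. Agarwal et al. [2011] obtain $\tilde O(\sqrt T)$ regret for convex bandits by comparing nearby points. Our surveys resemble the adaptive convex regression of Simchowitz et al. [2018], but can query only shares of nearly optimal, nearly fair allocations. Lemma 4 is a counting argument in the spirit of Russo and Van Roy [2013]. Moving a comparator toward a safe point is standard in constrained linear bandits [Amani et al., 2019, Pacchiano et al., 2021]. Our doubling of $\rho$ is a staged form of the exponentially growing penalty of Sinha and Vaze [2024].

The lower bound uses the hidden-bump method of Kleinberg [2004]. The exponent $3/5$ also occurs for twice-differentiable continuum-armed bandits [Liu et al., 2021]. Here it arises without smoothness, from the interaction of concavity with the fairness ceiling.

## 7 Limitations and future work

For $n^3/G^2\le T<n^{13}/G^2$, our bounds can differ by up to a factor $n^{1/5}$, and for shorter horizons the dependence on $n$ remains open. We do not bound running time or treat spillovers between groups. Unlike Metevier et al., we require the rewards as well as the impacts to be Lipschitz.

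Our welfare regret allows surplus in one round to offset a deficit in another. If $u(a)\le u^\star+Cg(a)$ for all $a$, then $\sum_t|u^\star-u(a^t)|\le R_{\rm wel}+2CR_{\rm fair}$, so Theorem 1 also controls absolute deviations. Without such a condition we make no claim about them.

## 8 Conclusion

Fair, welfare-maximizing allocations can be learned under EoI from noisy feedback for any number of groups. The optimal rate is $\sqrt T$ for two groups and $(nG)^{1/5}T^{3/5}$ from three groups on, up to logarithms and for long horizons. The gap between these rates is the statistical price of limiting how far any group may pull ahead.

## A Proofs for Section 3

**Proof of Lemma 1.** The optimal fair allocations form a nonempty compact set. Choose one, $a^\star$, with the largest total spending, and suppose it leaves some budget unused.

If some group has less than the maximal impact, or has an impact function that is constant to the right of its share, we can increase that share slightly and remain fair. Otherwise all impacts are equal and can all be raised by the same small amount. Neither change lowers welfare, so both contradict the choice of $a^\star$.

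Now let the impacts of $a^\star$ lie in $[\alpha,\alpha+G]$, and let $a\in F_\Delta$. Both allocations sum to one, so $a_i\ge a_i^\star$ and $a_j\le a_j^\star$ for some $i,j$. Thus $a$ has an impact at least $\alpha$ and an impact at most $\alpha+G$. All its impacts lie in $[\alpha-G-\Delta,\alpha+2G+\Delta]$. ∎

**Proof of Lemma 2.** For $n=2$, the difference $h_1(x)-h_2(1-x)$ is continuous and nondecreasing, so $F_\Delta$ is a segment.

In general, put $\kappa=\min\{1,\sqrt{n\Delta/G}\}$, with $\kappa=1$ if $G=0$. Where $h_i\le h_i(1)-\Delta$, its slopes lie in $[\Delta,L]$. Hence $[0,h_i(1)-\Delta]$ splits into $\tilde O(1/\kappa)$ intervals that are $\kappa$-regular for $h_i$. Cut the interval of Lemma 1, intersected with $[0,1]$, at all their endpoints for all $i$. Cut it further into pieces of length at most $\Delta/\kappa$. This gives $\tilde O(n+\sqrt{nG/\Delta})$ closed pieces. For each $i$, each piece is $\kappa$-regular for $h_i$ or lies above $h_i(1)-\Delta$.

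For a piece $Y$, take the convex hull of the allocations in $F_\Delta$ whose largest impact is in $Y$. These compact hulls cover $F_\Delta$. Consider a point $a=\sum_jp_ja^j$ of such a hull. Let $y_j\in Y$ be the largest impact of $a^j$, and put $y=\sum_jp_jy_j$.

Concavity gives $h_i(a_i)\ge y-G-\Delta$. If $Y$ is regular for $h_i$, then $a_i^j\le h_i^{-1}(y_j)$, and (1) gives $h_i(a_i)\le y+\Delta$. Otherwise $h_i(a_i)\le h_i(1)\le y+\Delta$. Thus $a\in F_{2\Delta}$. ∎

## B Proofs for Section 4.1

**Proof of Lemma 3.** Write $h=h_i$ and $\kappa=e/s\le1/2$. Sort the windows and take every eighth one. This gives eight subfamilies, in each of which consecutive windows are separated by more than $s$.

Consider one subfamily $Y_1,\dots,Y_M$, with anchors $p_1<\dots<p_M$. Let $\sigma_j$ be the right derivative of $h$ at $p_j$. For $j<M$ we have $s\le\sigma_j\le L$, and therefore
$$\prod_{j=2}^{M-2}\frac{\sigma_{j-1}}{\sigma_{j+1}}\le(L/s)^2\qquad(M\ge4).$$
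Every factor is at least one. So all but $O(\kappa^{-1}\log(2+L/s))$ indices satisfy $2\le j\le M-2$ and $\sigma_{j-1}\le(1+\kappa)\sigma_{j+1}$.

Fix such a $j$ and put $\sigma=\sigma_{j+1}$. All chords of $h$ over $[p_{j-1},p_{j+1}]\supset h^{-1}(Y_j)$ have slopes in $[\sigma,(1+\kappa)\sigma]$, so $Y_j$ is $\kappa$-regular.

A consistent $\varphi$ is within $e$ of $h$ at the anchors, and $h$ rises by at least $s$ between consecutive anchors. The chords of $\varphi$ over $[p_{j-1},p_j]$ and $[p_j,p_{j+1}]$ thus have slopes in
$$[(1-2\kappa)\sigma,\ (1+2\kappa)(1+\kappa)\sigma].$$
By concavity, so does its chord from $p_j$ to any $x\in h^{-1}(Y_j)$. Since $|x-p_j|\le s/\sigma$, we get $\omega_i(x)\le e+(5\kappa+2\kappa^2)s\le8e$. ∎

**Proof of Lemma 4.**

**[H1] Reduction to one group.** Extend each $r_i$ to a finite concave function on $\mathbb R$. The first-order condition at a maximizer of $u$ on $P$ gives affine functions $\ell_i\ge r_i$ with $\frac1n\sum_i\ell_i(a_i)\le\max_Pu$ on $P$. The functions $D_i=\ell_i-r_i$ are nonnegative and convex, and
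$$\frac1n\sum_iD_i(a_i)\le\max_Pu-u(a)\qquad(a\in P).$$
Let $w_{i,t}=\overline r_i(a_i^t)-r_i(a_i^t)$ before round $t$. It suffices to bound $\sum_t(w_{i,t}-\gamma-\eta D_i(a_i^t))_+$ for each $i$.

A positive term has $w_{i,t}\in(w,2w]$ for a power of two $w\in[\gamma/2,1/2]$, and has $D_i(a_i^t)\le2w/\eta$. The set $\{D_i\le2w/\eta\}$ splits into $O(1/\eta)$ intervals on each of which $D_i$ varies by at most $w/10$.

Fix such an interval $J$, and put $m=\lceil(20\beta/w)^2\rceil$. Call a play of a share $x\in J$ *bad* if $w_{i,t}>w$. We show that there are $O(m\log^2N)$ bad plays. Multiplying by $2w\cdot O(1/\eta)$ and summing over $w$ then proves the lemma.

**[H2] Two clusters exclude a bad play.** A share played $m$ times is never bad again. Next, suppose that grid intervals $J_1,J_2\subset J$ each contain $m$ earlier plays. Suppose also that for all $y\in J_1$ and $z\in J_2$, the point $y$ lies between $z$ and $x$, with $|x-y|<|y-z|$. We claim that a play of $x$ is not bad.

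On $J$, the function $r_i$ is within $w/10$ of an affine function $\ell$. For a consistent $\varphi$, the concave function $\psi=\varphi-\ell$ has average in $[-w/5,w/5]$ over the first $m$ plays in either interval. So there are $y\in J_1$ and $z\in J_2$ with $\psi(y)\le w/5$ and $\psi(z)\ge-w/5$. Concavity gives $\psi(x)\le3w/5$. Hence $\varphi(x)-r_i(x)<w$, proving the claim.

**[H3] Counting.** Let $c$ be a median of the first $2m$ bad plays. At most $m$ later bad plays equal $c$. Divide the other grid points of $J$ into $O(\log N)$ shells according to their side of $c$ and their dyadic distance from it. By symmetry, consider a shell $Z$ to the right of $c$.

Apply [H2] with $J_2=J\cap[0,c]$. It shows that each later bad play $x\in Z$ has fewer than $m$ earlier plays in $Z\cap[0,x]$. Let $c'$ be a median of the first $2m$ such bad plays. All subsequent bad plays in $Z$ lie to the left of $c'$.

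Divide this part of $Z$ into $O(\log N)$ shells $Z'$ by dyadic distance from $c'$. A subsequent bad play $x\in Z'$ has fewer than $m$ earlier plays in $Z'\cap[0,x]$, as just shown. It also has fewer than $m$ in $Z'\cap[x,1]$, by [H2] with $J_2=J\cap[c',1]$. Each $Z'$ therefore receives at most $2m$ of these bad plays, and the total is $O(m\log^2N)$. ∎

## C Proof of Theorem 1

We first analyze one call to $\textsf{Search}(\rho)$. The *cost* of round $t$ is
$$\max\{g(a^t),\ (u^\star-u(a^t))_+/\rho\}.$$

A *contender* for phase $\Delta$ is a pair $(a,\lambda)\in\mathcal Q_N\times[0,1]$ such that $u(a)\ge v$ at the start of that phase and all impacts of $a$ lie in $[\lambda-\Delta/4,\lambda+G+\Delta/4]$. Since $v$ never decreases, it is also a contender for all earlier phases. We prove the following by induction.

> **Invariant.** For every contender $(a,\lambda)$ for phase $\Delta$, there is $a'\in S_\Delta$ with $u(a')\ge u(a)-\rho\Delta$. If $n\ge3$, then $a'$ is $\Delta$-certified at $\lambda$ when the phase starts. If $n=2$ or $\Delta\ge\Delta_0/2$, we may take $a'=a$.

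This is immediate for $\Delta=1$. Steps [H3]–[H5] give the induction step.

**[H1] The update step.** By (2) and the initialization, the incumbent always satisfies
$$g(b)\le2\delta,\qquad u(b)\ge v+\rho\delta.\tag{5}$$
Let $a\in\mathcal Q_N$ have $g(a)\le\Delta/4$. Either $u(a)<v$ already, or $a$ is a contender at the level of its smallest impact. In the second case the corresponding $a'$ remains active until a probe completes, and that probe has $U^0\ge u(a')\ge u(a)-\rho\Delta$. After the update, therefore,
$$u(a)\le v+4\rho\Delta.\tag{6}$$
Rounding to the grid gives
$$\max_{F_{\Delta/8}}u\le v+5\rho\Delta.\tag{7}$$

**[H2] The cost of probing.** *Suppose that $M$ probes of grade $\Gamma$ complete in phase $\Delta$. Then all probes of that grade in the phase, including abandoned ones, cost*
$$\tilde O\big((M+1)\Gamma/\Delta^2+K(2\Gamma)/\Gamma\big).\tag{8}$$

The probed allocations lie in $F_{2\Gamma}$. Lemma 2 covers this set by $K=K(2\Gamma)$ convex subsets of $F_{4\Gamma}$. We have $\max_{F_{4\Gamma}}u\le v+160\rho\Gamma$. This follows from (7) for the earlier phase $32\Gamma$, and is trivial if $32\Gamma>1$.

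Before each play in a probe, $U(a^t)\ge U^0-\rho\Gamma\ge v-2\rho\Gamma$. Consequently
$$\max_{F_{4\Gamma}}u-u(a^t)\le162\rho\Gamma+w_t.\tag{9}$$
Call a round *loose* if $w_t>\gamma$, where $\gamma=\rho\Gamma/\log_2(2T)$. Apply Lemma 4 to each convex piece, with parameters $\gamma/4$ and $\eta=1/(648\log_2(2T))$. By (9), a loose round contributes at least $3w_t/4-\gamma/2\ge w_t/4$. Hence the loose rounds have $\sum w_t=\tilde O(K/\Gamma)$, and there are $\tilde O(K/\Gamma^2)$ of them.

Suppose a probe of $a$ is abandoned after $\tau$ plays. Then $u(a)<U^0-\gamma\log_2(2\tau)$. On the other hand, $U(a)\ge U^0-\gamma\log_2\tau$ before each of its first $\lfloor\tau/2\rfloor+1$ plays, because it had not yet been abandoned. At least half of its rounds are therefore loose.

Allowing for one probe interrupted by the horizon, there are $\tilde O((M+1)/\Delta^2+K/\Gamma^2)$ rounds in all. By (9) and Lemma 1, each costs at most $163\Gamma$, plus $w_t$ if it is loose. This proves (8).

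**[H3] Two groups.** The difference $h_1(a_1)-h_2(a_2)$ is nondecreasing in $a_1$. An accepted member has difference at most $G+\Delta/2$. A rejected member has difference greater than $G+\Delta/2-2e>G+\Delta/4$. The second pass is symmetric, so $S_{\Delta/2}\subset F_{\Delta/2}$.

The allocation of a contender for phase $\Delta/2$ lies in $S_\Delta$, stays active and has violation at most $\Delta/4$. It is therefore accepted in both passes, which proves the invariant. Each completed probe halves the active undecided members. Thus $M=O(\log N)$, and by (8) the phase costs $\tilde O(1/\Delta)$.

**[H4] Surveys and coarse phases.** When $\textsf{Survey}(i,S)$ ends, every still active $a\in S$ has $\omega_i(a_i)\le\Delta/8$. We claim that *if the values $h_i(a_i)$, $a\in S$, lie in an interval of length $H$, then the survey completes $\tilde O(1+\sqrt{H/\Delta})$ probes.*

Singleton blocks are always discarded, so there are $O(\log N)$ generations. In one generation, consider the blocks that are halved. On $[p,p']$, monotonicity gives $\omega_i\le h_i(p')-h_i(p)+2e$. So each of these blocks has $h_i(p')-h_i(p)>e$.

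Group them according to the power of two $s\ge2e$ with $h_i(p')-h_i(p)\in(s/2,s]$. A class contains at most $2H/s$ blocks. Its windows $[h_i(p),h_i(p)+s]$ are $e$-anchored, and no point lies in more than two of them. None is $e$-resolved, since $8e\le\Delta/8$. By Lemma 3 the class also has size $\tilde O(s/\Delta)$. The smaller of the two bounds is $\tilde O(\sqrt{H/\Delta})$, which proves the claim.

In a coarse phase, let $(a,\lambda)$ be a contender for phase $\Delta/2$. Then $a\in S_\Delta$ stays active, so the $n$ surveys leave it $\Delta/4$-certified at $\lambda$. This proves the invariant. By Lemma 1 we may take $H=3G+4\Delta$, so the phase costs
$$\tilde O\big(n/\Delta+n\sqrt G\,\Delta^{-3/2}\big).\tag{10}$$

**[H5] Fine phases preserve the invariant.** Let $(a,\lambda)$ be a contender for phase $\Delta/2$. Then $a\in S_{\Delta_0}$, and $a_i\in X_i$ for every $i$ by [H4]. The invariant for phase $\Delta$ keeps $\lambda$ alive throughout the refinement. So $\lambda$ belongs to a cell that passes or is cleaned up.

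Suppose the cell passes. Then $\lambda\in[\lambda^0,\lambda^1]$, and $x=a_i$ satisfies the premises of (3) and (4). Hence $a^\circ=(15a+z(\lambda))/16$ is $\Delta/3$-certified at $\lambda$. By (2) and concavity, $u(z(\lambda))\ge v-3\rho\Delta$. Since $g(a)\le\Delta/4$, (6) gives
$$u(a^\circ)\ge u(a)-\tfrac7{16}\rho\Delta.$$
Rounding $a^\circ$ produces the required $a'$ for phase $\Delta/2$.

Suppose instead that the cell $I$ is cleaned up. If $a$ belongs to the set used in group $i$'s survey for $I+G$, then afterwards $\overline h_i(a_i)\le\lambda+G+\Delta/4$. If it does not, then at that time $\overline h_i(a_i)$ is more than $2\Delta_0$ away from $\lambda+G$. It is also at most $\lambda+G+2\Delta_0$, so it is below $\lambda+G$.

Likewise, the survey for $I$ gives $\underline h_i(a_i)\ge\lambda-\Delta/4$ if it includes $a$. If it does not, then $\overline h_i(a_i)>\lambda+2\Delta_0$, and so $\underline h_i(a_i)>\lambda$. Thus $a'=a$ works.

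**[H6] Few cells fail.** *At most $\tilde O(ns/\Delta)$ cells of length $s\ge W$ fail.*

Fix a group, write $h=h_i$, and count the cells $I$ that violate (3) for this group. Let $Y$ be $I+G$ enlarged by $s$ at both ends. These windows have length $3s$, and no point lies in more than four of them. Fix a violating pair $(\lambda,x)$ and put $c=\lambda+G$. We have
$$h(x)\le c+2\Delta_0,\qquad h(z_i^j)\le\lambda^j+G+\Delta\quad(j=0,1),$$
so none of these three impacts lies above $Y$.

*Case 1: $h(z_i^0)$ or $h(z_i^1)$ lies in $Y$.* Then $Y$ is $e$-anchored. Suppose it were $e$-resolved. Raise each of $x,z_i^0,z_i^1$ to the left endpoint of $h^{-1}(Y)$ if it lies below that endpoint. This can only increase the convex combination $y$.

The new $x$ has impact at most $c+\Delta/8+8e$, and the bounds on $h(z_i^j)$ still hold. Applying (1), and then $\omega_i\le8e$, gives
$$\overline h(y)\le\tfrac{15}{16}(c+\Delta/8+8e)+\tfrac1{16}(c+\Delta)+e+8e<c+\Delta/3.$$
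This contradicts the violation. By Lemma 3, Case 1 occurs for $\tilde O(s/\Delta)$ cells.

*Case 2: both $h(z_i^j)$ lie below $Y$.* Then $\overline h(z_i(\lambda))\le c-s+e<c$. The point $y$ lies between $x$ and $z_i(\lambda)$, so the violation forces $\overline h(x)>c$. Hence $h(x)\in[c-\Delta_0,c+2\Delta_0]\subset Y$, and $Y$ is $\Delta_0$-anchored.

Suppose $Y$ were $\Delta_0$-resolved. Raise $z_i(\lambda)$ to the left endpoint of $h^{-1}(Y)$, whose impact is at most $c-s$. As before,
$$\overline h(y)\le\tfrac{15}{16}(c+2\Delta_0)+\tfrac1{16}(c-s)+9\Delta_0<c,$$
because $s\ge256\Delta_0$. This is again a contradiction, so Case 2 occurs for $\tilde O(s/\Delta_0)$ cells.

For (4), take $Y$ to be $I$ enlarged by $s$, and lower points to the right endpoint of $h^{-1}(Y)$. The same computations apply with the inequalities reversed, since they use only monotonicity and the two-sided bound (1). Summing over the groups proves the claim.

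**[H7] Total cost.** By Lemma 1, the alive levels lie in an interval of length $O(G+\Delta)$. The number of failing cells of length $s$ is therefore at most
$$\min\{O(1+G/s),\ \tilde O(ns/\Delta)\}=\tilde O\big(1+\sqrt{nG/\Delta}\big).$$
There are $\tilde O(1)$ generations, so by (8) the probes of grade $\Delta$ cost $\tilde O(n/\Delta+\sqrt{nG}\,\Delta^{-3/2})$.

By [H6], $\tilde O(n\Delta_0/\Delta)$ cells are cleaned up. Each needs $2n$ surveys with $H=O(\Delta_0)$. By [H4] and (8), the clean-up probes add $\tilde O(n^2\Delta_0^{5/2}\Delta^{-7/2})$, together with a term absorbed by the preceding bound.

Combining this with (10), for $n\ge3$ the whole search costs at most
$$B_0=\tilde O\Big(\frac n\epsilon+\frac{n\sqrt G}{\Delta_0^{3/2}}+\frac{\sqrt{nG}}{\epsilon^{3/2}}+\frac{n^2\Delta_0^{5/2}}{\epsilon^{7/2}}\Big).$$
The last term is absent if $\Delta_0=\epsilon$. For $n=2$, [H3] gives $B_0=\tilde O(1/\epsilon)$. These bounds do not depend on $\rho$, and they also hold if the horizon interrupts the search.

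We use one of the following choices, rounding $\epsilon$ up and $\Delta_0$ down to powers of two.

| Case | $\epsilon$ | $\Delta_0$ |
|---|---|---|
| $n=2$ | $T^{-1/2}$ | $\epsilon$ |
| $n\ge3$, first bound | $(nG)^{1/5}T^{-2/5}+n^{3/2}T^{-1/2}$ | $\min\{n^{1/3}\epsilon,1/256\}$ |
| $n\ge3$, second bound | $n^{2/5}G^{1/5}T^{-2/5}+\sqrt{n/T}$ | $\epsilon$ |

If $\epsilon>1/256$, the claimed bound is trivial, since both regrets are at most $T$. Otherwise substitution gives $B_0=\tilde O(T\epsilon)$ in each row. Set $B=\max\{B_0,T\epsilon\}$.

**[H8] The stages.** By (5), and by (7) for $\Delta=\epsilon$, the final incumbent satisfies
$$g(b)\le2\delta,\qquad u(b)\ge u^\star+\rho(\delta-5\epsilon).$$
Any initial part of stage $\rho$ therefore has welfare regret at most $\rho B+5\rho\epsilon T\le6\rho B$.

If $\delta>10\epsilon$, each play of $b$ has surplus at least $\rho\delta/2$. A completed stage of this kind has welfare regret at most $\rho B-13\rho B=-12\rho B$. This offsets any initial part of the next stage, whose weight is $2\rho$. It follows that $R_{\rm wel}\le6B$.

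The case $\delta>10\epsilon$ also forces $5\rho\epsilon\le1$, because $u\le1$. So there are $O(\log T)$ stages. Each has fairness regret $O(B)$, and hence $R_{\rm fair}=O(B\log T)$.

Finally, the failure of the confidence event adds at most one to each expected regret. ∎

## D Proof of Theorem 2

We use two standard facts about two instances run with the same agent. First, the Kullback–Leibler divergence between the laws of the history is half the expected sum of squared differences between observation means, with the expectation taken under the first instance. Second, by Pinsker's inequality, the expectations of any statistic with values in $[0,T]$ differ by at most $T\sqrt{\mathrm{KL}/2}$.

**[H1] The $\sqrt T$ bound.** Let all impacts vanish. Take $r_i(x)=x/2$ for $i>1$, and $r_1(x)=(\frac12\pm\xi)x$ with $\xi=1/(4\sqrt T)$. The welfare regret of a round is at least $\xi(1-a_1)/n$ in one instance and at least $\xi a_1/n$ in the other. The divergence is at most $1/8$. The two expected regrets therefore sum to at least $3\xi T/(4n)$.

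**[H2] A base instance with many optima.** Let $k=\lfloor(n-1)/2\rfloor$, so $n/4\le k<n/2$. We use the budget $q=7kG$ and $1$-Lipschitz functions. Rescaling the budget to one gives Lipschitz constant at most $q<2n$.

Let $\phi(x)=x-x^2/(4G)$ on $[0,G]$, and $\phi(x)=3G/4$ for $x\ge G$. Define
$$x_1=G,\qquad x_{j+1}=x_j+\frac{3G}{4(k+j)},$$
so that $x_{k+1}\le7G/4$. There are three kinds of groups.

- Group $0$ has $r_0=0$ and $h_0(x)=\min\{x/(2k),G\}$.
- Each group $j\in\{1,\dots,k\}$ has
$$h_j(x)=\min(x,x_j)+\frac{\phi((x-x_j)_+)}{k+j},\qquad r_j(x)=\frac{\min(x,x_j+G)+\psi_j(x)}4,$$
where $\psi_j(x)=\min(x,x_j)+\phi((x-x_j)_+)$.
- The remaining $k$ or $k+1$ groups are *sinks*, with $h(x)=\min(x,G)$ and $r(x)=\min(x,6G)/4$.

All these functions are concave and nondecreasing, with values in $[0,1]$.

We can write $\psi_j=\Psi_j\circ h_j$, where $\Psi_j(0)=0$ and $\Psi_j$ has slope $1$ on $[0,x_j]$, slope $k+j$ on $[x_j,x_{j+1}]$, and slope $0$ afterwards. On $[x_j,x_{j+1}]$, the sum of all the $\Psi$'s has slope $(k+j)+(k-j)=2k$. Hence
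$$\sum_j\Psi_j(y)\le kG+2k(y-G)_+,$$
with equality for $y\in[G,x_{k+1}]$.

Let $a$ have smallest impact $\alpha$ and largest impact $y$. Then $a_0\ge2k\alpha$ and $(y-G)_+\le\alpha+g(a)$. Also $4n\,u(a)\le q-a_0+\sum_j\psi_j(a_j)$. With $u_0=(q+kG)/(4n)$, these inequalities give
$$u(a)\le u_0+\frac{g(a)}4-\frac1{4n}\sum_{j=1}^k\big(\Psi_j(y)-\psi_j(a_j)\big).\tag{11}$$
Every term of the sum is nonnegative.

For any $y\in[G,x_{k+1}]$, define an allocation $a(y)$ as follows. Group $0$ gets $2k(y-G)$. Group $j$ gets the least share with impact $\min(y,x_{j+1})$. The sinks split the remainder equally.

Group $0$ gets at most $3kG/2$, and each group $j$ gets between $G$ and $11G/4$. Each sink thus gets between $G$ and $6G$. All impacts lie in $[y-G,y]$, and $u(a(y))=u_0$. So $u^\star=u_0$, and it is attained at every such $y$.

**[H3] Hidden improvements.** Put
$$M=\lceil32(TG^2/n^3)^{1/5}\rceil,\qquad\zeta=\frac G{64M^2},\qquad\xi=\frac\zeta{4n}.$$
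Split each $[x_j,x_j+G/2]$ into $M$ equal open intervals, ignoring endpoints. This gives $kM$ pairs $(j,I)$.

Instance $(j,I)$ replaces $h_j$ on $I$ by its chord and changes nothing else. The new function is still concave and nondecreasing. It is lower by at most $\zeta/(k+j)\le16\xi$, and by exactly $\zeta/(k+j)$ at the midpoint $\bar x$ of $I$.

Let $y\in[x_j,x_{j+1}]$ be the new impact of $\bar x$. Modify $a(y)$ by giving group $j$ the share $\bar x$, with the sinks again taking the remainder. The bounds on all shares still hold, and this allocation is fair in instance $(j,I)$. Since $\psi_j(\bar x)=\Psi_j(y)+\zeta$, its welfare is $u_0+\xi$.

In each instance define the loss $\ell(a)=u^\star-u(a)+g(a)$, so that $\sum_t\ell(a^t)=R_{\rm wel}+R_{\rm fair}$. The violations in instance $(j,I)$ and in the base instance agree unless $a_j\in I$, and then they differ by at most $16\xi$. By (11), in instance $(j,I)$,
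$$\ell(a)\ge\xi-4\xi\,\mathbf 1\{a_j\in I\}.\tag{12}$$

**[H4] Testing several intervals at once is costly.** Let $\nu(a)$ be the number of pairs $(j,I)$ with $a_j\in I$. Suppose two groups $i<j$ are both counted. In the base instance, the largest impact $y$ is at least $x_j\ge x_{i+1}$. Hence
$$\Psi_i(y)-\psi_i(a_i)\ge\phi(G)-\phi(G/2)=5G/16\ge\zeta.$$
By (11), the base instance satisfies $\ell(a)\ge(\nu(a)-1)\xi$ for every $a$.

**[H5] Conclusion.** If the expected total loss in the base instance exceeds $T\xi$, that instance suffices. Otherwise [H4] gives $\mathbf E_0\sum_t\nu(a^t)\le2T$, where $\mathbf E_0$ is expectation in the base instance.

For some pair $(j,I)$, the number $\tau$ of rounds with $a_j^t\in I$ then satisfies $\mathbf E_0\tau\le2T/(kM)\le T/16$. The divergence from the base instance to instance $(j,I)$ is at most
$$\frac{(16\xi)^2}2\,\mathbf E_0\tau\le\frac{TG^2}{64n^3M^5}\le2^{-31}.$$
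Pinsker's inequality gives $\mathbf E_{j,I}\tau\le T/8$. By (12), the expected total loss in instance $(j,I)$ is at least $T\xi/2$.

In either case, one of the two expected regrets is at least $T\xi/4$ on some instance. Since $T\ge n^3/G^2$, we have $M\le33(TG^2/n^3)^{1/5}$, and so
$$T\xi=\frac{TG}{256nM^2}\ge\frac{(nG)^{1/5}T^{3/5}}{256\cdot33^2}.$$
All these instances have the same reward functions, so knowing the rewards does not help the agent. ∎
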